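# The Price of a Larger Solution Range for Robust Local Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered sampling of Ding and Wang (2020) compresses $n$ points with $z$ outliers for all solutions within distance $L$ of an initial one. Its error contains a term proportional to $L$. We study the cost of shrinking this term to $\delta L$, while also allowing an error of $\epsilon$ times the current and initial costs. We assume $1\le z\le n/8$ and $1/n\le\delta\le\epsilon$, with $\epsilon$ below an absolute constant. For least-absolute-error regression in dimension $d\ge1+\log_2n$, we determine the optimal size of a weighted subset as a function of all five parameters, up to $\mathrm{polylog}(nd)$ factors. With a constant fraction of outliers it is $\tilde\Theta(\min\{n,\delta^{-2}\})$, so the relative error does not help. For $k$-median with a constant fraction of outliers it does: the optimal size is $\tilde\Theta(\min\{n,k/(\epsilon\delta)\})$ for $k\ge2$, $d>z$ and $\delta\le\epsilon z/n$.

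## 1 Introduction

A *coreset* replaces a data set $P$ by a small weighted subset $S$ whose objective value $\Delta(S,C)$ is close to $\Delta(P,C)$ for every solution $C$. This becomes expensive when the objective discards the $z$ worst points, because the discarded points change with $C$. For clustering, such a coreset may need $\Omega(z)$ points (Huang et al., 2023).

Ding and Wang (2020) observed that an iterative algorithm only needs accuracy near its current solution. Given an initial solution $\tilde C$ of average cost $K=\Delta(P,\tilde C)$, their layered sampling guarantees
$$|\Delta(S,C)-\Delta(P,C)|\le\epsilon(K+L)\tag{1}$$
for all $C$ in the range $\tilde C\pm L$. The size is $\tilde O(kd/\epsilon^2)+O(z/\epsilon)$ for $k$-median with outliers, and $\tilde O(d/\epsilon^2)+O(z/\epsilon)$ for linear regression with outliers.

The error in (1) is small compared with $K$ only when $L\ll K/\epsilon$. To serve the range $L=\lambda K$ with error $O(\epsilon K)$, one has to replace $\epsilon$ by $\epsilon/\lambda$. The sample then grows by a factor $\lambda^2$, and about $\lambda z/\epsilon$ further points are stored.

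### 1.1 Our Contributions

We ask whether these costs are inherent:

*how must the size of a local coreset grow with the range that it serves?*

To answer this, we separate the two parts of the error. Call $S$ an **$(\epsilon,\delta)$-local coreset** if, for all $L>0$ and all $C\in\tilde C\pm L$,
$$|\Delta(S,C)-\Delta(P,C)|\le\epsilon\big(\Delta(P,C)+K\big)+\delta L.\tag{2}$$
The case $\delta=\epsilon$ is (1) up to a factor of two, and $\delta=\epsilon/\lambda$ serves the range $\lambda K$. Throughout, we write $\gamma=z/n$ and assume
$$1\le z\le n/8,\qquad 1/n\le\delta\le\epsilon\le10^{-5}.$$
The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide $\mathrm{polylog}(nd)$ factors.

**Regression (Theorem 2).** For least absolute error and $d\ge1+\log_2n$, the optimal worst-case size is
$$\tilde\Theta\Big(\min\Big\{n,\ \underbrace{\min\Big\{\frac d{\epsilon^2},\frac1{\delta^2}\Big\}}_{M_{in}}+\underbrace{\min\Big\{d,\frac1\gamma\Big\}\cdot\min\Big\{z,\frac{\gamma^2}{\delta^2}\Big\}}_{M_{out}}\Big\}\Big).\tag{3}$$
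For the original guarantee (1), this is $\tilde\Theta(\min\{n,\epsilon^{-2}\})$. So the factor $d$ and the term $z/\epsilon$ can both be removed, up to logarithms. For larger ranges the size can grow, stall, and then grow again. If $\epsilon^{-2}\le z\le n/d$ and $\delta=\epsilon/\lambda$, then (3) reads as follows.

| Range | Optimal size |
|---|---|
| $1\le\lambda\le\sqrt d$ | $\lambda^2/\epsilon^2$ |
| $\sqrt d\le\lambda\le1/\gamma$ | $d/\epsilon^2$ |
| $1/\gamma\le\lambda\le\epsilon\sqrt z/\gamma$ | $d\gamma^2\lambda^2/\epsilon^2$ |
| $\epsilon\sqrt z/\gamma\le\lambda\le\epsilon n$ | $dz$ |

**Clustering (Theorem 1).** For $k$-median, $\tilde O(k/(\epsilon\delta))$ points suffice in every dimension. If $k,z\ge2$, $d>z$ and $\delta\le\gamma\epsilon$, then $\Omega(\min\{z,\gamma k/(\epsilon\delta)\})$ points are necessary.

Under these conditions and with constant $\gamma$, the price of the range is therefore *linear* in $\lambda$ for clustering and *quadratic* for regression, until the size reaches $n$. The difference comes from solutions under which slightly more than $z$ points have a large loss. The objective then depends on the excess over $z$, so the coreset has to count these points to within about $\delta n$. In clustering, the other points lie in $k$ small balls, and we can count them almost exactly. In regression they lie on a hyperplane, and the square-root error of sampling cannot be avoided.

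### 1.2 Related Works

**Local coresets.** The closest works are Ding and Wang (2020) and its extension by Wang, Guo and Ding (2021). The latter obtains relative error in a ball of solutions. If the number of outliers must be exact, it still stores on the order of $\lambda z/\epsilon$ suspected outliers. We know of no earlier lower bound that depends on the range.

**Global coresets with outliers.** Huang, Li and Wu (2026) determined the optimal size for Euclidean clustering up to logarithms, and it contains a term $\Theta(z)$. Fang, Huang and Yang (2025) removed this term for the geometric median when $n\ge4z$, and for $k$-median under assumptions on the clusters. For regression, the framework of In et al. (2025) adds $\tilde O(zd/\epsilon)$ points to an ordinary coreset.

**Techniques.** We use several known ideas. From Huang, Li and Wu we take the use of the threshold form of the trimmed cost, and of a multiplicative slack for points near the threshold. Our chaining is in the style of Haviv and Regev (2016). Sampling by peeling depth follows Agarwal, Har-Peled and Yu (2008) and Varadarajan and Xiao (2012). We apply it to volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) to handle truncated losses; see Jambulapati et al. (2024) for related sparsifiers.

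Claim 3 is a variant of the spectral bounds on the cube due to Li, Wang and Woodruff (2021) and to Huang, Li and Wu. Our clustering instance uses orthonormal points, as in Cohen-Addad et al. (2022). As in Huang, Li and Wu, the points that are not tested are discarded as outliers.

### 1.3 Preliminaries

The input is a multiset $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$. A solution $C$ gives each point a loss $f_i=f_i(C)\ge0$. A weighted subset $S$ is a vector $w\in\mathbb R_{\ge0}^n$, and its size is the number of nonzero entries.

Let $F_w(C)$ be the weighted sum of the losses after the $z$ units of weight with the largest losses are discarded. It is $0$ if the total weight is below $z$. We write $F$ when $w\equiv1$, and $F_0=F(\tilde C)$. Following Ding and Wang, $\Delta(S,C)=F_w(C)/(n-z)$.

**i. $k$-median with outliers.** Here $f_i=\min_{j\le k}\|p_i-c_j\|$. The range $\tilde C\pm L$ consists of the solutions with $\|c_j-\tilde c_j\|\le L$ for all $j$.

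**ii. Linear regression with outliers.** The first $d-1$ coordinates of each point lie in a cube, which we rescale to $[-1,1]^{d-1}$. A solution is an affine function $h$, and $f_i$ is the absolute residual. The range $\tilde h\pm L$ consists of the functions that differ from $\tilde h$ by at most $L$ on the cube.

Let $a_i\in[-1,1]^d$ be the first $d-1$ coordinates of $p_i$ followed by $1$. Let $b_i$ be its residual under $\tilde h$, and let $u$ be the coefficient vector of $h-\tilde h$. Then
$$f_i=|b_i-\langle a_i,u\rangle|,\qquad h\in\tilde h\pm L\iff\|u\|_1\le L.$$

In both problems, $|f_i(C)-f_i(\tilde C)|\le L$ throughout the range.

**Remark 1.** Our lower bounds use (2) only at the single value $L=\epsilon K/\delta$. There it says
$$|F_w(C)-F(C)|\le\epsilon\big(F(C)-F_0\big)+3\epsilon F_0,\qquad\text{with }\ \epsilon F_0\le\delta nL.\tag{4}$$
Taking $\delta=\epsilon/\lambda$, they therefore apply to every coreset with relative error $\epsilon$ on $\tilde C\pm\lambda K$. Conversely, (2) gives relative error $O(\epsilon)$ on that range whenever $\tilde C$ is a constant-factor approximation.

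## 2 The Sampling Framework

Put $\ell=\ln(2nd)$, $\kappa=\ell^8$ and
$$G=F(C)+F_0+\delta nL/\epsilon.$$
We will show that both of our algorithms achieve $|F_w(C)-F(C)|=O(\epsilon G)$ for every $\delta\in[n^{-2},\epsilon]$. Dividing $\epsilon$ and $\delta$ by a constant then gives (2). For bounded $n$ we simply keep $P$.

Let $Z$ be the set of the $z$ outliers of $\tilde C$, let $I$ be the remaining points, and let $t_0=\min_{i\in Z}f_i(\tilde C)$. Sort $I$ by decreasing initial loss, and let $\mathrm{rk}(i)$ be the position of $i$. Thus $f_i(\tilde C)\le F_0/\mathrm{rk}(i)$. Our first lemma replaces trimming by truncation.

**Lemma 1.** *Let $C\in\tilde C\pm L$, $w(Z)=z$ and $0\le\sigma<1$. Suppose that for all $t\in[0,t_0+L]$,*
$$\sum_i\min\{(1-\sigma)f_i,t\}-\mathcal E\le\sum_iw_i\min\{f_i,t\}\le\sum_i\min\{(1+\sigma)f_i,t\}+\mathcal E.\tag{5}$$
*Then $|F_w(C)-F(C)|\le\sigma F(C)+\mathcal E$.*

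*Proof.* The function $\tau\mapsto w(\{i:f_i>\tau\})-z$ is nonincreasing, and $F_w(C)$ is the integral of its positive part. Hence
$$F_w(C)=\max_{t\ge0}\Big(\sum_iw_i\min\{f_i,t\}-zt\Big).\tag{6}$$
Only points of $Z$ can have loss above $t_0+L$, so the maximum is attained in $[0,t_0+L]$. The same holds for unit weights and the losses $(1-\sigma)f_i$. Now subtract $zt$ in (5) and maximize. ∎

Let $x_+=\max\{x,0\}$, and let $[x]$ denote $x$ clipped to $[-1,1]$. With the ramp $\psi(x)=[x-1]_+$, a truncated loss splits into *levels* $\rho$:
$$\min\{f,t\}=\sum_{\rho\in\{t/2,\,t/4,\dots\}}\rho\,\psi(f/\rho).\tag{7}$$
For $i\in Z$ and $t\le t_0+L$ we have $t-f_i\le2L$, and so
$$\min\{f_i,t\}=t-2L\,\big[(t-f_i)/(2L)\big]_+.\tag{8}$$
Both formulas lead to sums of positive parts, which we now estimate.

Random weights have **rate** $r$ on an index set $J$ if, for every $g\in\mathbb R^J$ and $x\ge1$,
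$$\Pr\Big[\Big|\sum_{i\in J}(w_i-1)g_i\Big|>2\|g\|_2\sqrt{x/r}+2\|g\|_\infty x/r\Big]\le2e^{-x}.$$
By Bernstein's inequality, each of the following schemes has rate $r$.

- Keep each point independently with probability $\pi_i\ge\min\{1,r\}$, and give it weight $1/\pi_i$.
- Split $J$ into groups of size at most $1/r$. From each group independently, keep one uniform point, weighted by the size of the group.

A subset of $\mathbb R^J$ has **complexity** $H$ if, for every $\eta\in(0,1]$, it splits into at most $e^{H/\eta^2}$ parts of $\ell_\infty$-diameter at most $\eta$. A union of $T$ such sets has complexity $H+\ln T$. Complexities add under coordinatewise maxima and minima. Up to a constant factor, they also add under a coordinatewise $O(1)$-Lipschitz function of $O(1)$ vectors. The proofs of all claims are given after the references.

**Claim 1.** *(a) Let $R\ge1$. The set $\{(\langle\alpha_i,v\rangle)_{i\in J}\}$ has complexity $O(R^2\ell^2)$ in each of two cases: $\alpha_i\in[-1,1]^d$ and $\|v\|_1\le R$; or $\|\alpha_i\|_2\le1$ and $\|v\|_2\le R$.*

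*(b) If $\mathcal V$ has complexity $H$ and $U$ is a subspace of dimension $m$, then $\{[v+\xi]:v\in\mathcal V,\ \xi\in U\}$ has complexity $O(H+m\ell)$.*

**Lemma 2.** *Let $w$ have rate $r$ on $J$, and let $\mathcal Y\subset[-1,1]^J$ have complexity $H\ge\ell$. With probability at least $1-e^{-10\ell}$, for all $y\in\mathcal Y$ and $\theta\in[e^{-4\ell},1]$,*
$$\sum_i(y_i-\theta)_+-E\le\sum_iw_i(y_i)_+\le\sum_i(y_i+\theta)_++E,\qquad E=O\Big(\frac{\ell^2H}{\theta r}\Big).$$
*In particular, if at most $s$ entries of $y$ exceed $-\theta$, then $|\sum_i(w_i-1)(y_i)_+|\le\theta s+E$.*

*Proof.* The vectors $g=(y+c\mathbf 1)_+$ with $y\in\mathcal Y$ and $c\in[0,1]$ form a set of complexity $O(H)$. For $j\ge0$, take a fixed representative of the part containing $g$ at scale $2^{-j}$. Subtract $2^{-j}$ from each entry and round down to a multiple of $2^{-j}$. Let $g^j$ be the coordinatewise maximum of this vector and $g^{j-1}$, where $g^{-1}=0$.

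The entries of $g^j$ are multiples of $2^{-j}$, and
$$(g-3\cdot2^{-j})_+\le g^j\le g,\qquad0\le g^j-g^{j-1}\le6\cdot2^{-j}.$$
There are $e^{O(4^jH)}$ possible increments $g^j-g^{j-1}$. Apply the definition of rate to each of them, with $x$ a large constant times $4^jH$, and take a union bound.

Choose $m$ with $\theta/8<2^{-m}\le\theta/4$, and let $s'$ be the size of the support of $g^m$. This support contains those of all earlier increments. Therefore
$$\Big|\sum_i(w_i-1)g^m_i\Big|\le\sum_{j\le m}O\big(\sqrt{s'H/r}+2^jH/r\big)\le2^{-m}s'+E,$$
where the last step uses the AM–GM inequality and $m=O(\ell)$.

For the lower bound take $g=y_+$. Nonzero entries of $g^m$ are at least $2^{-m}$, so
$$\sum w_ig_i\ge\sum(g_i^m-2^{-m})_+-E\ge\sum(y_i-\theta)_+-E.$$
For the upper bound take $g=(y+3\cdot2^{-m})_+$. Then $y_+\le g^m$, and $g_i^m+2^{-m}\le y_i+\theta$ on the support of $g^m$. ∎

Each algorithm invokes Lemma 2 for $O(n^2)$ fixed sets $\mathcal Y$. We assume below that all these invocations succeed.

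## 3 $k$-Median Clustering with Outliers

The algorithm groups nearby points before it samples. This almost exactly preserves the weight of a tight cluster, wherever a center is later placed.

> **Algorithm 1.** Grouped sampling for $k$-median with outliers
>
> 1. Form the *layers* $Z$ and $I_m=\{i\in I:m\le\mathrm{rk}(i)<2m\}$, for $m=1,2,4,\dots$
> 2. For each layer $J$, let $\omega=\max\{1,\lfloor\epsilon\delta|J|/(\kappa k)\rfloor\}$. Repeatedly find the smallest ball that is centered at a remaining point of $J$ and contains at least $\omega$ remaining points. Remove $\omega$ of them as a *group*, whose *radius* is that of the ball. Any leftover points form a group of radius $\infty$.
> 3. Keep one uniform point from each group, weighted by the size of the group.

**Theorem 1.** *(a) Algorithm 1, run with $\epsilon,\delta$ divided by a constant, returns $\tilde O(k/(\epsilon\delta))$ points. With probability at least $0.9$ they form an $(\epsilon,\delta)$-local coreset.*

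*(b) Let $k,z\ge2$, $d>z$ and $\delta\le\gamma\epsilon$. For some instance and initial solution, every weighted subset satisfying (2) at $L=\epsilon K/\delta$ has $\Omega(\min\{z,\gamma k/(\epsilon\delta)\})$ points.*

### 3.1 The Upper Bound

There are $O(\ell)$ layers with $O(\kappa k/(\epsilon\delta))$ groups each, which gives the size. A layer with $\omega=1$ is kept exactly. In any other layer, Lemma 2 with $r=1/\omega$, $H=O(k\ell^2)$ and $\theta=\epsilon$ has
$$E=O(\delta|J|/\ell).\tag{9}$$

**Lemma 3.** *For every layer $J$, every set of $k$ centers and every $t\ge0$, inequality (5) holds for the sums over $J$, with $\sigma=33\epsilon$ and $\mathcal E=O(\delta|J|t/\ell)$.*

*Proof.* Assume $\omega>1$ and fix a level $\rho$. For each center $c$, let $p_c$ be its nearest point in $J$. Call a group *covered* if it lies within distance $\rho/2$ of some $p_c$ with $\|p_c-c\|\le\rho/2$. On a covered group, $\psi(f_i/\rho)=0$.

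**(1) Fewer than $k\omega$ uncovered points have $f_i\le\rho/16$.** Suppose a point is within $\rho/16$ of $c$ and its group has radius at most $\rho/8$. Then the group lies within $3\rho/8$ of $p_c$, so it is covered.

Now consider the points within $\rho/16$ of $c$ whose groups have radius above $\rho/8$. All of them remained when the first group of such a radius was formed. If there were $\omega$ of them, a ball of radius $\rho/8$ would have been available, which is a contradiction.

**(2) Complexity.** Put $y_i=-1$ on covered groups and $y_i=[2-f_i/\rho]$ elsewhere. Each group keeps its total weight, so
$$\sum_J(w_i-1)\psi(f_i/\rho)=-\sum_J(w_i-1)(y_i)_+.$$
We show that these vectors, over all centers and all $\rho$, have complexity $O(k\ell^2)$.

The covered groups are determined by at most $k$ points $p_c$ and by the position of $\rho/2$ among the pairwise distances. This gives $e^{O(k\ell)}$ possibilities. It remains to show that the vectors $([2-\|p_i-c\|/\rho])_i$ for one center have complexity $O(\ell^2)$.

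Such a vector is identically $-1$ unless $\|p_c-c\|\le3\rho$. In that case it is $-1$ outside the set $A$ of points within $6\rho$ of $p_c$. There are at most $n^2$ pairs $(p_c,A)$; fix one. Let $D\le6\rho$ be the largest distance from $p_c$ in $A$, and write $p_i-p_c=D\alpha_i$ with $\|\alpha_i\|\le1$. On $A$, our vector is a Lipschitz function of
$$\frac{\|p_i-c\|^2}{\rho^2}=\frac{D^2}{\rho^2}\|\alpha_i\|^2-\Big\langle\alpha_i,\frac{2D(c-p_c)}{\rho^2}\Big\rangle+\frac{\|c-p_c\|^2}{\rho^2}.$$
This is the inner product of $(\|\alpha_i\|^2,\alpha_i,1)$ with a vector of bounded norm, so Claim 1(a) applies.

**(3) Summing the levels.** By Lemma 2 and step (1), the error $\sum_J(w_i-1)\psi(f_i/\rho)$ is at most
$$\sum_{i:f_i>\rho/16}\min\{\epsilon,\,1-\psi(f_i/\rho)\}+E+k\omega,$$
and it is at least
$$-\epsilon\,|\{i:\rho/16<f_i<(2+\epsilon)\rho\}|-E-k\omega.$$
Multiply by $\rho$ and sum as in (7). By (9), the terms $E+k\omega$ contribute $O(\delta|J|t/\ell)$.

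In the upper bound, point $i$ is charged at most $\min\{32\epsilon f_i,(t-f_i)_+\}$. Adding this to $\min\{f_i,t\}$ gives $\min\{(1+32\epsilon)f_i,t\}$.

In the lower bound, point $i$ is charged at most $32\epsilon f_i$, and only if $f_i<(1+\epsilon)t$. In that case $\min\{f_i,t\}-32\epsilon f_i\ge(1-33\epsilon)f_i$. ∎

*Proof of Theorem 1(a).* Fix $C\in\tilde C\pm L$ and $t\le t_0+L$. We verify (5) layer by layer.

All losses in $I_m$ are at most $F_0/m+L$, so we may apply Lemma 3 with the threshold $\min\{t,F_0/m+L\}$. Since $|I_m|\le m$, these layers contribute $O(\delta F_0+\delta nL)$ to $\mathcal E$ in total.

If $t_0\le3L$, then $t\le4L$, and by Lemma 3 the layer $Z$ contributes $O(\delta nL)$.

Suppose $t_0>3L$. We apply Lemma 2 to the vectors $y=[(t-f)/(2L)]$ in (8). To bound their complexity, fix $j$ and put
$$D_i=\|p_i-\tilde c_j\|,\quad\alpha_i=\frac{p_i-\tilde c_j}{D_i},\quad v=\frac{c_j-\tilde c_j}L,\quad\tau_i=\frac L{D_i}\le\frac13.$$
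Then
$$\frac{\|p_i-c_j\|-D_i}L=\frac{\tau_i\|v\|^2-2\langle\alpha_i,v\rangle}{1+\sqrt{1-2\tau_i\langle\alpha_i,v\rangle+\tau_i^2\|v\|^2}},$$
which is an $O(1)$-Lipschitz function of $\langle\alpha_i,v\rangle$, $\tau_i$ and $\|v\|^2$. As $L,t,v$ vary, the vectors $(\tau_i)_i$ and $\|v\|^2\mathbf 1$ stay on fixed lines, and $((t-D_i)/(2L))_i$ stays in a fixed plane. Claim 1 and a maximum over $j$ give complexity $O(k\ell^2)$.

A shift of $y_i$ by $\epsilon$ is a shift of $f_i$ by $2\epsilon L\le\epsilon f_i$. So (5) holds on $Z$ with additive error $2LE=O(\delta nL)$. Adding the layers and applying Lemma 1 completes the proof. ∎

### 3.2 The Lower Bound

In our instance some centers can abandon a small cluster and adopt a few of the outliers instead. The adopted points are chosen among those that the coreset omits.

*Proof of Theorem 1(b).* Set
$$k'=\min\{k-1,\lfloor z/2\rfloor\},\qquad m=\min\{\lfloor(200\epsilon)^{-2}\rfloor,\lfloor z/(2k')\rfloor\},$$
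$$\nu=\lceil50\delta n/(k'\sqrt m)\rceil,\qquad N=\lfloor z/\nu\rfloor,\qquad\mu=\nu k'm.$$
If $\nu=1$, then $N=z\ge2k'm$. If $\nu\ge2$, then
$$\frac z2\ge\frac z\nu\ge\frac{\gamma k'\sqrt m}{100\delta}\ge\frac{k'\sqrt m}{100\epsilon}\ge2k'm.$$
This forces $k'=k-1$ and $m=\lfloor(200\epsilon)^{-2}\rfloor$. In both cases $N\ge2k'm$ and $N=\Omega(\min\{z,\gamma k/(\epsilon\delta)\})$.

Let $e_0,\dots,e_N$ be orthonormal. The instance consists of

- $\nu$ points at each of $e_1,\dots,e_N$, and $z-\nu N$ points at $-100e_0$;
- $\mu$ points at $3e_0$;
- $n-z-\mu$ points at $(100+\beta)e_0$.

The initial solution has $k'$ centers at $3e_0$ and the others at $100e_0$. Let $L=4$, and choose $\beta$ so that $K=\delta L/\epsilon$. Since $K\le4\gamma\le1/2$ and $\mu\le z/2$, we have $\beta\le1$.

Suppose $S$ has at most $N/2$ points. Then there are disjoint $m$-sets $A_1,\dots,A_{k'}$ of indices $i\ge1$ with $e_i\notin S$. Let $C^+$ move the $k'$ centers to $v_j=m^{-1/2}\sum_{i\in A_j}e_i$, and let $C^-$ move them to $-v_j$. Both solutions lie in $\tilde C\pm L$.

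Every point of $S$ is orthogonal to all the $v_j$, so $F_w(C^+)=F_w(C^-)$. On the other hand,
$$F(C^+)=F_0+\mu\sqrt{2-2/\sqrt m},\qquad F(C^-)=F_0+\mu\sqrt2,$$
and these values differ by at least $0.7\mu/\sqrt m$. By (4) they differ by at most $3\epsilon\mu+24\delta n\le0.5\mu/\sqrt m$, a contradiction. ∎

## 4 Linear Regression with Outliers

For regression we add a second kind of layer, which identifies the points that can have a large residual. Put $c_i=(a_i,b_i)\in\mathbb R^{d+1}$. For every solution, the signed residual is a linear function of $c_i$.

**Claim 2** (volumetric spanners). *Every finite nonempty family in $\mathbb R^{d+1}$ has a nonempty subfamily $Q$ of at most $2(d+1)$ vectors with the following property. Each member of the family equals $\sum_{j\in Q}\alpha_jc_j$ for some $\alpha$ with $\|\alpha\|_2\le1$.*

> **Algorithm 2.** Sampling for linear regression with outliers
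>
> 1. Split $I$ into $Q_1,Q_2,\dots$, where $Q_j$ is given by Claim 2 for the points not in $Q_1,\dots,Q_{j-1}$. Write $\mathrm{dep}(i)=j$ for $i\in Q_j$.
> 2. If $\delta^{-2}\le d/\epsilon^2$ (*uniform mode*), put $\varphi_i=1/(\delta^2n)$. Otherwise (*depth mode*), put
> $$\varphi_i=\frac1{\epsilon^2\,\mathrm{dep}(i)}+\frac z{(\delta n)^2}\mathbf 1\{\mathrm{dep}(i)\le2z\}.$$
> 3. Keep each $i\in I$ independently with probability $\pi_i=\min\{1,\ \kappa\varphi_i+\kappa/(\epsilon^2\mathrm{rk}(i))\}$, and give it weight $1/\pi_i$.
> 4. Split $Z$ into as few groups as possible of size at most $\max\{1,\lfloor(\delta n)^2/(\kappa z)\rfloor\}$. Keep one uniform point from each group, weighted by the size of the group.

**Theorem 2.** *Let $M=\min\{n,M_{in}+M_{out}\}$, as in (3).*

*(a) With probability at least $0.9$, Algorithm 2, run with $\epsilon,\delta$ divided by a constant, returns an $(\epsilon,\delta)$-local coreset of size $\tilde O(M)$.*

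*(b) Let $d\ge1+\log_2n$. For some instance and initial solution, every weighted subset satisfying (2) at $L=\epsilon K/\delta$ has $\tilde\Omega(M)$ points.*

**Remark 2.** For constant $\gamma$ we have $M=\Theta(\min\{n,\delta^{-2}\})$. So the quadratic growth that comes from rescaling $\epsilon$ in layered sampling is unavoidable for regression, already in logarithmic dimension and with constant $\epsilon$.

### 4.1 The Upper Bound

We have $\sum1/\mathrm{rk}(i)=O(\ell)$ and $\sum1/\mathrm{dep}(i)=O(d\ell)$. Only $O(\min\{n,zd\})$ points have depth at most $2z$, and
$$\min\{n,zd\}\cdot\min\{1,z/(\delta n)^2\}=M_{out}.$$
Step 4 keeps at most $\min\{z,1+2\kappa\gamma^2/\delta^2\}$ points. So the expected size is $\tilde O(M)$. By Markov's inequality, with probability at least $0.98$ the size is $\tilde O(M)$ and $w(I)\le100n$.

Fix $u$ with $\|u\|_1\le L$, and fix $t\le t_0+L$. We verify (5) with $\sigma=0$ and $\mathcal E=O(\epsilon G)$.

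**The set $Z$.** By (8), its error is $2L|\sum_Z(w_i-1)(y_i)_+|$, where $y=[(t-f)/(2L)]$. If $z\le\delta n$, this is at most $2\delta nL$. If $Z$ is kept exactly, it is zero.

Otherwise we use Lemma 2. The vector $y$ is the minimum of the two vectors $[(t\pm(b_i-\langle a_i,u\rangle))/(2L)]$. By Claim 1 with $U=\mathrm{span}(\mathbf 1,b)$, these have complexity $O(\ell^2)$. Taking $r=\kappa z/(\delta n)^2$, $s=z$ and $\theta=\delta n/z$ bounds the error by $O(\delta nL)$.

**The set $I$.** By (7), its error is $\sum_\rho\rho\,\mathrm{Err}_\rho$, where
$$\mathrm{Err}_\rho=\sum_I(w_i-1)\psi(f_i/\rho).$$
The levels $\rho<\epsilon G/n$ contribute $O(\epsilon G)$, because $w(I)\le100n$. The levels $\rho>nG$ contribute nothing, because $f_i\le F_0+L\le nG$ on $I$. Only $O(\ell)$ levels remain. So Lemma 1 and the next lemma prove Theorem 2(a).

**Lemma 4.** *If $\rho\ge\epsilon G/n$, then $\rho\,|\mathrm{Err}_\rho|=O(\epsilon G/\ell)$.*

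*Proof.* We apply Lemma 2 to $y=[f/\rho-1]$ on suitable sets $J$, with $\theta\le1/2$. For $s$ we may take any upper bound on $|\{i\in J:f_i>\rho/2\}|$.

Note that $[|x|-1]=\max\{[x-1],[-x-1]\}$. By Claim 1 with $U=\mathrm{span}(b)$, the vectors $y$ with $\|u\|_1/\rho\le R$ have complexity $O(R^2\ell^2)$. Since $\rho\ge\delta L$, only the integers $R\le n^2$ are needed.

**Case (i): $\rho\ge2L$.** A point with $f_i>\rho$ has initial loss above $\rho/2$. So it lies in $J=\{i:\mathrm{rk}(i)\le2F_0/\rho\}$. Take $s=|J|$, $r=\kappa/(\epsilon^2s)$, $R=1$ and $\theta=\epsilon/\ell$. Then $|\mathrm{Err}_\rho|=O(\epsilon s/\ell)$, and $\rho s\le2G$.

**Case (ii): $\rho<2L$, and either the mode is uniform or $\rho>G/z$.** In uniform mode, take $J=I$ and $s=n$.

In depth mode, consider a point of depth above $2z$. By Claim 2, $f_i\le\sum_{i'\in Q_j}f_{i'}$ for every $j\le2z$. At least $z$ of these sets contain no outlier of $u$, so $f_i\le F(u)/z<\rho$. Hence we may take $J=\{i:\mathrm{dep}(i)\le2z\}$. At most $z+2F(u)/\rho$ points have $f_i>\rho/2$, so we may take $s=3z$.

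In both modes the rate on $J$ is $r=\kappa s/(3\delta^2n^2)$, and $s\rho\ge\delta nL$. Take $\theta=\delta nL/(\ell s\rho)$ and $R=\lceil L/\rho\rceil$. Then
$$\rho\,|\mathrm{Err}_\rho|\le\frac{\delta nL}\ell+O\Big(\frac{\ell^4L^2}{\rho\theta r}\Big)=O\Big(\frac{\delta nL}\ell\Big).$$

**Case (iii): depth mode and $\rho\le G/z$.** Put
$$V=\sum_I\min\{1,f_i^2/\rho^2\}\le z+F(u)/\rho\le2G/\rho.$$
We treat each nonempty set $J_m=\{i:m\le\mathrm{dep}(i)<2m\}$, $m=1,2,4,\dots$, separately.

Some $Q_j$ with $j\le m$ contributes at most $V/m$ to $V$. Let $v$ be its vector of signed residuals, divided by $\rho$. By Claim 2, $f_i/\rho=|\langle\alpha_i,v\rangle|$ on $J_m$, where $\|\alpha_i\|_2\le1$ and $\alpha_i$ depends only on $i$ and $j$.

If $V<m$, then $\|v\|_2<1$, and $J_m$ contributes nothing.

Otherwise let $T=\lceil V/m\rceil\le2V/m$. At most $T$ entries of $v$ have absolute value at least $1$, and the other entries have total squared norm at most $T$. There are $e^{O(T\ell)}$ choices for $j$ and the positions of the large entries. Once they are fixed, Claim 1(a) handles the small entries and Claim 1(b) handles the large ones. So for each pair $(m,T)$, the vectors $y$ have complexity $O(T\ell^2)$ on $J_m$.

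Take $r=\kappa/(2\epsilon^2m)$, $s=4V$ and $\theta=\epsilon/\ell^2$. The contribution of $J_m$ is at most
$$4\epsilon V/\ell^2+O(\ell^6\epsilon Tm/\kappa)=O(\epsilon V/\ell^2).$$
Summing over the $O(\ell)$ values of $m$ and using $\rho V\le2G$ completes the proof. ∎

### 4.2 The Lower Bound: The Term $M_{in}$

Both of our hard instances are built from cubes. For an even $q\ge2$, let $X=\{x\in\{\pm1\}^q:x_1=1\}$ and $N=|X|=2^{q-1}$.

**Claim 3.** *Let $\phi(m)=|m|$ or $\phi(m)=\mathbf 1\{m\ne0\}$. For every $\xi\in\mathbb R^X$ there is $v\in X$ with*
$$\Big|\sum_{x\in X}\xi_x\,\phi(\langle x,v\rangle)\Big|\ge\frac{\|\xi\|_2}{4q}.$$

All solutions that we test have $u_d=0$, so we describe only the first $d-1$ coordinates of $a_i$ and $u$. Unspecified coordinates are zero. A point with $a_i=0$ has the same residual under every tested solution.

**Lemma 5.** *Theorem 2(b) holds with $\min\{n,M_{in}\}$ in place of $M$.*

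*Proof.* Let $q$ be the largest even integer with $2048q^2\sqrt N\le1/\epsilon$ and $N\le n/2$. Then $2\le q\le\log_2n$. Let $B$ be the largest power of two with
$$B\le\min\{(d-1)/q,\ (\epsilon/\delta)^2,\ n/(2N)\}.$$
We have $BN=\tilde\Omega(\min\{n,M_{in}\})$. Put $\nu=\lfloor n/(2BN)\rfloor$ and $L=q\sqrt B$. Let $\zeta_1,\dots,\zeta_B\in\{\pm1\}^B$ be the rows of a Hadamard matrix.

**The instances.** Each $\sigma\in\{0,1\}^{\{1,\dots,B\}\times X}$ defines an instance consisting of

- $\nu$ points with $(a,b)=(\sigma_{j,x}\,\zeta_j\otimes x,\ 0)$, for every pair $(j,x)$;
- $z$ points with $(a,b)=(0,3L)$;
- at least $n/2-z$ remaining points, with $(a,b)=(0,\beta)$.

Choose $\beta$ so that $K=\delta L/\epsilon$. Then $1/n\le\beta\le3L$, and $\beta$ does not depend on $\sigma$.

For $v_1,\dots,v_B\in X\cup\{0\}$, we test $u=\frac1B\sum_j\zeta_j\otimes v_j$. We have $\|u\|_2^2\le q$, so $\|u\|_1\le L$. The cost is
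$$F(u)=F_0+\nu\sum_{j,x}\sigma_{j,x}|\langle x,v_j\rangle|.$$
Put $\Gamma=n/(128q\sqrt N)$. The error allowed by (4) is at most $\epsilon nq+3\delta nL\le4\epsilon nq\le\Gamma/4$.

**Separation.** By the Gilbert–Varshamov bound, there are at least $e^{BN/8}$ strings $\sigma$ with pairwise Hamming distance at least $BN/4$. Take two of them, and suppose they differ in $h_j$ positions with first index $j$.

By Claim 3, some $v_j$ makes the $j$-th parts of their costs differ by at least $\nu\sqrt{h_j}/(4q)\ge\nu h_j/(4q\sqrt N)$. Keep the indices $j$ whose differences have the sign with the larger total, and set the other $v_j$ to $0$. The two costs then differ by at least $\nu B\sqrt N/(32q)\ge\Gamma$.

**Counting.** Suppose each of these instances has a coreset with at most $m$ points. Delete the points whose residual is zero in every test. Nonzero residuals lie in $[1/n,3L]$ and all costs are $n^{O(1)}$, so the remaining weights are $n^{O(1)}$.

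By (6), changing a weight by $\eta$ changes $F_w$ by at most $3L\eta$. We can therefore round the weights to multiples of $n^{-O(1)}$ while changing every tested value by at most $\Gamma/8$. By the separation, different instances still have different rounded coresets.

All the instances together use at most $BN+3$ locations, so there are $n^{O(m)}$ rounded coresets. Hence $m=\Omega(BN/\log n)$. ∎

### 4.3 The Lower Bound: The Term $M_{out}$

We now arrange that every tested solution gives a large residual to slightly more than $z$ points. Trimming cancels almost all of these residuals, so the relative error in (2) gives the coreset almost no room. It has to reproduce their *number*, and Claim 3 shows that a small subset cannot do so.

Put $T=\min\{z,\gamma^2/\delta^2\}$. Let $q$ be the largest even integer with $10^5q^6N\le T$, where $N=2^{q-1}$.

**Lemma 6.** *If $q\ge2$ and $\epsilon\ge3q\delta$, then Theorem 2(b) holds with $M_{out}$ in place of $M$.*

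*Proof.* We have $q\le\log_2n$ and $N=\tilde\Omega(T)$. Put $\Gamma=z/(40q^2\sqrt N)$. The choice of $q$ gives
$$\Gamma^2\ge qN,\qquad\Gamma\ge7\delta nq.\tag{10}$$

**The instance.** The number $N_1$ of $x\in X$ with $\langle x,v\rangle\ne0$ is the same for all $v\in X$, and $N/2\le N_1\le N$. For each $x$ independently, round $(z+2\Gamma)/N_1$ to an adjacent integer $\nu_x$, without bias. By (10), Hoeffding's inequality and a union bound, some outcome satisfies
$$z+\Gamma\le n_v:=\sum_{x:\langle x,v\rangle\ne0}\nu_x\le z+3\Gamma\qquad\text{for all }v\in X.\tag{11}$$
Moreover, $\nu_x\ge z/(2N)$ and $\sum_x\nu_x\le3z$.

Take $B=\min\{\lfloor(d-1)/q\rfloor,\lfloor n/(6z)\rfloor\}\ge1$ disjoint blocks of $q$ coordinates. For each block and each $x\in X$, create $\nu_x$ points that have $a=x$ in this block and $b=0$.

The remaining $n'\ge n/2$ points are *padding*, with $(a,b)=(0,\beta)$. Thus $F_0=(n'-z)\beta\ge z\beta$. Let $L=q$, and choose $\beta$ so that $K=\delta L/\epsilon$. Then $\beta\le3q\delta/\epsilon\le1$.

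**The true cost.** Fix a block and $v\in X$, and let $u$ equal $v$ in this block. Then $\|u\|_1=L$. Apart from the padding, exactly $n_v$ points have a nonzero residual, and these residuals lie in $[2,q]$. The $z$ largest are discarded. By (11),
$$F(u)=F_0+z\beta+Y,\qquad2\Gamma\le Y\le3q\Gamma.$$

**The coreset must count.** Let $w$ satisfy (4). Let $w'$ be its weight on the padding, and let $W$ be its weight on the $n_v$ points above. Since $F_w(0)\ge(1-3\epsilon)F_0>0$, we have $F_w(0)=(w'-z)\beta$.

Apply (4) at $u$ and at $0$, and use $\epsilon z\beta\le\epsilon F_0\le\delta nq$. Together with (10), this gives
$$|F_w(u)-w'\beta-Y|\le\epsilon Y+7\delta nq<Y.$$
Hence
$$0<F_w(u)-w'\beta\le6q\Gamma.\tag{12}$$
If $W\le z$, all this weight could be discarded, and $F_w(u)\le w'\beta$ would contradict (12). So $W>z$, and then $F_w(u)\ge w'\beta+2(W-z)$. By (12), $0<W-z\le3q\Gamma$. By (11),
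$$|W-n_v|\le3q\Gamma.$$

**Counting needs many points.** Let $\xi_x$ be the weight that the coreset puts at location $x$ of this block, minus $\nu_x$. We have shown that $|\sum_x\xi_x\mathbf 1\{\langle x,v\rangle\ne0\}|\le3q\Gamma$ for every $v\in X$. Claim 3 gives
$$\|\xi\|_2\le12q^2\Gamma=0.3\,z/\sqrt N.$$
If half of the locations had weight zero, then $\|\xi\|_2\ge\frac z{2N}\sqrt{N/2}>0.35\,z/\sqrt N$. So every block contributes more than $N/2$ points, and the size exceeds $BN/2=\tilde\Omega(M_{out})$. ∎

*Proof of Theorem 2(b).* If Lemma 6 applies, use whichever of Lemmas 5 and 6 gives the larger bound.

Otherwise $T=\tilde O(\epsilon^{-2})$, so $M_{out}\le dT=\tilde O(d/\epsilon^2)$. We also always have $M_{out}\le\gamma/\delta^2$. Thus $M_{out}=\tilde O(M_{in})$, and Lemma 5 suffices. ∎

## 5 Conclusion

Under the standing assumptions of Section 1.1, we have determined, up to $\mathrm{polylog}(nd)$ factors, how the size of a local coreset depends on its range. For least-absolute-error regression this holds for all $z\le n/8$ once $d\ge1+\log_2n$. For high-dimensional $k$-median it holds for a constant fraction of outliers, under the conditions of Theorem 1(b).

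Our clustering bounds leave a gap of $1/\gamma$ for smaller fractions. We have not treated squared losses, fixed dimension, or summaries other than weighted subsets.

## A Proof of Claim 1

(a) The first case is Maurey's argument. If $\|v\|_1\le R$, then $v$ is the mean of a distribution on $\{0,\pm Re_1,\dots,\pm Re_d\}$. By Hoeffding's inequality, some average of $O(R^2\ell/\eta^2)$ draws approximates all the inner products to within $\eta/2$. There are $(2d+1)^{O(R^2\ell/\eta^2)}$ such averages.

For the second case we use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\|\cdot\|$, it covers the Euclidean unit ball by $\exp(O((\mathbb E\|g\|)^2/\eta^2))$ seminorm balls of radius $\eta$, where $g$ is a standard Gaussian vector. For $\|v\|=\max_i|\langle\alpha_i,v\rangle|$ we have $\mathbb E\|g\|\le\sqrt{2\ln(2n)}$. Rescaling by $R$ gives the bound.

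(b) Split $\mathcal V$ at scale $\eta/2$, and fix a representative $v$ of one part. Take a grid in $[-1,1]$ with $O(1/\eta)$ points and spacing at most $\eta/2$, including both endpoints. The equations $v_i+\xi_i=c$, for $i\in J$ and $c$ in the grid, cut $U$ into $(O(n/\eta))^m$ faces. On each face, every entry of $[v+\xi]$ varies by at most $\eta/2$. ∎

## B Proof of Claim 2

We work in the span of the family. If there are at most $2(d+1)$ vectors, take all of them; if all are zero, take one. Otherwise choose $Q$ of size $2(d+1)$ to maximize $\det A$, where $A=\sum_{j\in Q}c_jc_j^\top$. Members of $Q$ represent themselves.

Let $i\notin Q$, and put $\tau_j=c_j^\top(A+c_ic_i^\top)^{-1}c_j$ for $j\in Q\cup\{i\}$. These numbers sum to at most $d+1$. Removing $j$ from $Q\cup\{i\}$ multiplies the determinant by $1-\tau_j$. By maximality $\tau_i$ is the smallest of them, so $\tau_i\le1/2$.

The coefficients $\alpha_j=c_j^\top A^{-1}c_i$ represent $c_i$, and
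$$\|\alpha\|_2^2=c_i^\top A^{-1}c_i=\frac{\tau_i}{1-\tau_i}\le1.\qquad∎$$

## C Proof of Claim 3

The set $X$ is a group under the coordinatewise product. The matrix $A=(\phi(\langle x,v\rangle))_{v,x\in X}$ is a convolution on this group. Its orthogonal eigenvectors are the $N$ characters $\chi_J(x)=\prod_{i\in J}x_i$ with $|J|$ even. The eigenvalues are
$$\mu_J=N\,\mathbb E\big[\phi(x_1+\dots+x_q)\,\chi_J(x)\big],$$
where $x$ is uniform on $\{\pm1\}^q$. The sum is nonzero with probability at least $1/2$, so $\mu_\emptyset\ge N/2$.

For every integer $m$,
$$\phi(m)=\frac1{2\pi}\int_0^{2\pi}(1-\cos m\alpha)\,g(\alpha)\,d\alpha,$$
with $g=1$ for the indicator and $g=1/(1-\cos\alpha)$ for the absolute value. In both cases $g\ge1/2$.

Let $j=|J|\ge2$. Then $\mathbb E\chi_J=0$ and
$$\mathbb E\big[\chi_J(x)\cos\big(\alpha\textstyle\sum_ix_i\big)\big]=(-1)^{j/2}\sin^j\alpha\,\cos^{q-j}\alpha.$$
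Both exponents are even, so this expression has constant sign. Therefore
$$|\mu_J|\ge\frac N\pi\int_0^{\pi/2}\sin^j\alpha\cos^{q-j}\alpha\,d\alpha\ge\frac N\pi\int_0^{\pi/2}(\sin\alpha\cos\alpha)^{q/2}\,d\alpha.$$
The second step uses the symmetry $\alpha\mapsto\pi/2-\alpha$ and the AM–GM inequality.

The last integral equals $2^{-q/2}\int_0^{\pi/2}\sin^{q/2}\alpha\,d\alpha$. Since $\sin\alpha\ge2\alpha/\pi$ on this interval,
$$|\mu_J|\ge\frac{N2^{-q/2}}{q+2}\ge\frac{\sqrt N}{4q}.$$
Hence $\|A\xi\|_\infty\ge\|A\xi\|_2/\sqrt N\ge\|\xi\|_2/(4q)$. ∎
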